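# Stability of Variational Port-Hamiltonian Systems with Measurable Coefficients, and the Optimal Worst-Case Decay Rate of Scalar Systems in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear port-Hamiltonian systems with a first-order Hamiltonian on bounded Lipschitz domains. The coefficients are only bounded and measurable, with uniformly positive mass and principal stiffness matrices and nonnegative damping. In every dimension we characterize the generation of a contraction semigroup in an equivalent norm, extending a one-dimensional sufficient condition of Leitner, Ecker and Schöberl. The main result concerns scalar planar systems with positive definite energy whose Dirichlet boundary consists of finitely many arcs. For these, any nonzero damping, in the domain or on the boundary, makes classical solutions decay at least like $(\log t)^{-1/2}$. This rate is attained if boundary inertia is allowed, and even without it the exponent $1/2$ cannot be raised for the whole class. For planar systems with two components, localized damping need not give asymptotic stability.

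## 1. INTRODUCTION

Energy-based control rests on the principle that a system with positive, nonincreasing energy is stable. For distributed port-Hamiltonian systems this principle has to be supported by semigroup theory. In the Stokes–Dirac formulation on an interval, matrix tests for this purpose can be found in Jacob and Zwart (2012).

The variational formulation keeps the displacements as states, so its Hamiltonian contains spatial derivatives. Leitner, Ecker and Schöberl (2026) proved that such a system generates a contraction semigroup if its interior and boundary potential energies are nonnegative and have no common kernel. Their theorem allows bounded measurable coefficients, but it is restricted to an interval and gives no decay. They name two-dimensional domains as a next step.

In several dimensions, well-posedness of port-Hamiltonian wave equations is known from Kurula and Zwart (2015) and, with displacement states, from Aigner and Skrepek (2025). Under further assumptions, the latter paper and Jacob and Skrepek (2021) prove decay of classical solutions at an unspecified rate. For smooth coefficients and damping on an open set, the general rate is $1/\log t$ (Lebeau, 1996; Lebeau and Robbiano, 1997). Burq and Moyano (2023) treat damping on measurable sets, and Le Balc'h and Thabouti (2026) derive stabilization results from $L^p$ Carleman estimates. These methods need regularity of the leading coefficient.

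In the plane, qualitative unique continuation holds for scalar equations with measurable coefficients (Alessandrini, 2012). Zhu (2023) gives quantitative estimates without lower-order terms. For the Laplacian with large lower-order terms, see Logunov et al. (2020), Le Balc'h and Souza (2024), and Malinnikova and Zhu (2026). We know of no published decay rate for locally damped planar waves with general measurable leading coefficients.

This paper improves the theorem of Leitner et al. in two ways, without adding any regularity of the coefficients.

1. In every dimension, their sufficient condition is replaced by a necessary and sufficient one. This part uses classical energy–Casimir and Kelvin–Tait–Chetaev arguments.
2. For scalar planar systems with finitely many Dirichlet arcs, we characterize asymptotic stability and prove the rate $(\log t)^{-1/2}$. The damping may act on any set of positive area, or on any subset of positive length of the non-Dirichlet boundary. The rate is optimal for this class, so the law $1/\log t$ fails in it. This is the main contribution.

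Several ideas are borrowed. Quasiconformal coordinates go back to Bers and Nirenberg (1955). Division by a positive solution is used as in Alessandrini (2012) and Logunov et al. (2020). Our local subharmonicity estimate adapts an inequality of Dong (1992), and the local pieces are glued as in Richberg (1968). The passage from eigenfunctions to resolvents follows the averaging idea of Wegner (1981).

Section 2 collects the tools, and Section 3 introduces the systems and states an estimate for their modes. Section 4 contains the main theorem. Section 5 gives the examples that show its sharpness. The mode estimate is proved in the Appendix.

## 2. THEORETICAL BACKGROUND

### 2.1 Notation

The set $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain with coordinate $\xi$. Functions in $L^2$ and $W^{1,2}$ take values in $\mathbb C^n$, and all coefficients are real. We identify $\mathbb R^2$ with $\mathbb C$, write $D(z,t)$ for an open disk, and put $\mathbb D_t=D(0,t)$ and $\mathbb D=\mathbb D_1$. The letter $c$ denotes positive constants that may change. We write $f\lesssim g$ for $f\le cg$, and $f\approx g$ if also $g\lesssim f$.

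### 2.2 Geometric Preliminaries

**Theorem 1** (Astala et al., 2009, Chapters 3, 5, 9, 13). Let $\tilde C$ be a measurable symmetric matrix on $\mathbb D$ with $\det\tilde C=1$ and $\kappa^{-1}I\le\tilde C\le\kappa I$. There is a unique quasiconformal homeomorphism $\chi$ of $\overline{\mathbb D}$ that fixes $0$ and $1$ and satisfies
$$D\chi\,\tilde C\,D\chi^{\mathrm T}=(\det D\chi)I .$$
By reflection it extends to a $\kappa$-quasiconformal map of $\mathbb C$. The chain rule for $W^{1,2}$ functions and the change of variables formula hold. With $J=\det D(\chi^{-1})$ and constants depending only on $\kappa$:

- **(Q1)** $\chi$ and $\chi^{-1}$ are Hölder continuous with exponent $1/\kappa$ on each fixed bounded set.
- **(Q2)** $\int_{D(\zeta,t/2)}J\gtrsim(\operatorname{diam}\chi^{-1}(D(\zeta,t)))^2$ for all disks.
- **(Q3)** For some $p>1$, $\;t^{2-2/p}\|J\|_{L^p(D(\zeta,t))}\lesssim\int_{D(\zeta,t)}J$ for all disks.

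### 2.3 Functional Analytic Preliminaries

We use the Lax–Milgram lemma, the Lumer–Phillips theorem and the trace inequality
$$\|q\|_{L^2(\partial\Omega)}^2\lesssim\|q\|_{L^2}\|q\|_{W^{1,2}}. \tag{1}$$
The maps from $W^{1,2}$ to $L^2(\Omega)$ and to $L^2(\partial\Omega)$ are compact.

**Theorem 2** (Peetre–Tartar; Ern and Guermond, 2021, Lemma A.20). Let $\|\cdot\|_*$ be a continuous norm on a Hilbert space and $\mathcal K$ a compact operator with $\|x\|\lesssim\|x\|_*+\|\mathcal Kx\|$. Then $\|x\|_*\approx\|x\|$.

**Theorem 3** (Kato, 1976, Chapter VII, §§3–4). Let the Hilbert space $\mathcal Q$ be densely and compactly embedded in a Hilbert space with inner product $m$. Let $a,b$ be bounded Hermitian forms on $\mathcal Q$, with $a$ coercive and $b\ge0$. For $\tau\in[0,1]$, the eigenvalues of $a+\tau b$ relative to $m$ can be listed as analytic functions $\lambda_j(\tau)$. They satisfy $\lambda_j'=b(u_j,u_j)$ for an $m$-orthonormal basis of eigenvectors $u_j(\tau)$.

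**Theorem 4** (Batty and Duyckaerts, 2008, special case of Theorem 1.5). Let $\mathcal A$ generate a bounded semigroup, have no imaginary spectrum, and satisfy $\|(is-\mathcal A)^{-1}\|\le ce^{cs^2}$ for $s\in\mathbb R$. Then $\|e^{t\mathcal A}\mathcal A^{-1}\|\lesssim(\log(2+t))^{-1/2}$.

## 3. SYSTEM REPRESENTATION

The Hamiltonian density
$$\tfrac12\left(q^{\mathrm T}Aq+2q^{\mathrm T}B\nabla q+\nabla q^{\mathrm T}C\nabla q+p^{\mathrm T}M^{-1}p\right),$$
with momentum $p=M\dot q$ and dissipation matrix $R$, leads to
$$M\ddot q=\operatorname{div}w-B\nabla q-Aq-R\dot q,\qquad w=B^{\mathrm T}q+C\nabla q .$$
Here $\nabla q$ has $nd$ components. With $e_\partial$ the normal component of $w$, the boundary conditions are
$$(I-P)q=0,\qquad P(e_\partial+Tq+K\dot q+N\ddot q)=0. \tag{2}$$
The coefficients $P,T,K,N$ are $n\times n$ matrix functions on $\partial\Omega$. For $d=1$ they may be $2n\times2n$ matrices that couple the endpoints. The matrix $N$ is an optional boundary inertia. We assume:

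- **(A1)** All coefficients are bounded and measurable, all except $B$ are symmetric, and $P^2=P$.
- **(A2)** $C$ and $M$ are uniformly positive definite, and $R,K,N\ge0$.

No sign is imposed on $A$ or $T$. On $\mathcal Q=\{q\in W^{1,2}:(I-P)q=0\text{ on }\partial\Omega\}$ define
$$
\begin{aligned}
a(q,v)&=\int_\Omega\left(v^*Aq+v^*B\nabla q+\nabla v^*B^{\mathrm T}q+\nabla v^*C\nabla q\right)+\int_{\partial\Omega}v^*Tq,\\
b(q,v)&=\int_\Omega v^*Rq+\int_{\partial\Omega}v^*Kq,\qquad
m(q,v)=\int_\Omega v^*Mq+\int_{\partial\Omega}v^*Nq .
\end{aligned}
$$
We write $a>0$ if $a(q,q)>0$ for all $q\in\mathcal Q\setminus\{0\}$, and likewise for other forms. Let $\mathcal V$ be the completion of $\mathcal Q$ for the inner product $m$. The embedding $\mathcal Q\subset\mathcal V$ is dense and compact. By (1) and Young's inequality, there is $c_0$ with
$$a(q,q)+c_0m(q,q)\gtrsim\|q\|^2_{W^{1,2}}. \tag{3}$$

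The state is $x=(q,y)\in\mathcal X=\mathcal Q\times\mathcal V$, where $y=\dot q$, and the energy is
$$H(x)=\tfrac12a(q,q)+\tfrac12m(y,y).$$
The domain $\mathcal D(\mathcal A)$ consists of all $(q,y)\in\mathcal Q\times\mathcal Q$ for which some $g\in\mathcal V$ satisfies
$$m(g,v)=-a(q,v)-b(y,v)\qquad(v\in\mathcal Q),$$
and then $\mathcal A(q,y)=(y,g)$. Classical solutions of $\dot x=\mathcal Ax$ obey
$$\tfrac{d}{dt}H(x)=-b(y,y). \tag{4}$$
The equation $(\lambda-\mathcal A)(q,y)=(f,g)$ is equivalent to
$$y=\lambda q-f,\qquad(a+\lambda b+\lambda^2m)(q,\cdot)=m(g+\lambda f,\cdot)+b(f,\cdot). \tag{5}$$

**Remark 1.** Let $d=1$ and $N=0$, so that $\mathcal V=L^2$. Compactly supported test functions show that $w\in W^{1,2}$ on $\mathcal D(\mathcal A)$. Integration by parts then gives (2), and the argument can be reversed. Thus, with $p=My$, $\mathcal A$ is the operator of Leitner et al. (2026). Their assumptions imply (A1), (A2) and $a>0$.

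The decay estimate needs one more assumption.

- **(A3)** $d=2$, $n=1$, and the Dirichlet boundary $\{P=0\}$ is a finite, possibly empty, union of arcs.

Under (A3), $b\ne0$ means that $R>0$ on a set of positive area, or that $K>0$ on a subset of $\{P=1\}$ of positive length.

**Theorem 5.** Assume (A1)–(A3) and $b\ne0$. There is $c$ such that, for all $\tau\in[0,1]$ and $\lambda\ge0$, every $u\in\mathcal Q$ with $(a+\tau b)(u,\cdot)=\lambda m(u,\cdot)$ satisfies
$$m(u,u)\le e^{c(1+\lambda)}\,b(u,u).$$

The proof is given in the Appendix.

## 4. MAIN THEOREM

Asymptotic stability means that $e^{t\mathcal A}x\to0$ for every $x\in\mathcal X$.

**Theorem 6.** Under (A1) and (A2), $\mathcal A$ generates a $C_0$-semigroup on $\mathcal X$.

**(i)** For all $d$ and $n$, the following are equivalent:

- (a) the semigroup is bounded;
- (b) it is a contraction semigroup for an equivalent Hilbert norm;
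- (c) $a\ge0$ and $a+b>0$.

If $a>0$, the energy norm $H^{1/2}$ can be used in (b).

**(ii)** Assume also (A3). The semigroup is asymptotically stable if and only if $a>0$ and $b\ne0$. In that case, with $c$ depending on the system,
$$\|(is-\mathcal A)^{-1}\|\le ce^{cs^2}\quad(s\in\mathbb R),\qquad
\|e^{t\mathcal A}\mathcal A^{-1}\|\le\frac{c}{\sqrt{\log(2+t)}}\quad(t\ge0). \tag{6}$$

**(iii)** Among the asymptotically stable systems in (ii), there is one with $\|e^{t\mathcal A}\mathcal A^{-1}\|\gtrsim(\log t)^{-1/2}$ for large $t$. For every $\beta>1/2$ there is one with $N=0$ and $\|e^{t\mathcal A}\mathcal A^{-1}\|\gtrsim(\log t)^{-\beta}$ for large $t$.

**Proof.** *Generation.* If $a$ is coercive, then $\mathcal A$ is dissipative for the norm $H^{1/2}$, and (5) with $\lambda=1$ is solvable by the Lax–Milgram lemma. The Lumer–Phillips theorem applies. In general, replacing $a$ by the coercive form $a+c_0m$ changes $\mathcal A$ by the bounded operator $(q,y)\mapsto(0,-c_0q)$. Hence $\mathcal A$ is a generator.

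*Part (i).* Assume (c). The set $\mathcal N=\{v:a(v,v)=0\}$ is a subspace, and $a(\cdot,v)=0$ for $v\in\mathcal N$. By (3) and compactness it has a finite basis $v_1,\dots,v_l$. The functionals
$$\mathcal C_j(x)=m(y,v_j)+b(q,v_j)$$
are constant along classical solutions, since their derivatives are $-a(q,v_j)=0$. Put
$$\|x\|_*^2=H(x)+\sum_j|\mathcal C_j(x)|^2 .$$
If $\|x\|_*=0$, then $y=0$, $q\in\mathcal N$ and $b(q,q)=0$, so $x=0$. By (3), $\|x\|\lesssim\|x\|_*+\|q\|_{\mathcal V}$. Theorem 2 shows that $\|\cdot\|_*$ is an equivalent norm, and (4) gives (b). If $a>0$, the sum is empty. Clearly (b) implies (a).

Suppose that (c) fails. If $a\ge0$, some $q\ne0$ has $a(q,\cdot)=b(q,\cdot)=0$, and $(tq,q)$ is an unbounded solution. Otherwise consider
$$\mu(\lambda)=\lambda^2+\min\{(a+\lambda b)(q,q):q\in\mathcal Q,\ m(q,q)=1\}.$$
The minimum exists for all real $\lambda$, because $a+\lambda b$ satisfies an inequality of the form (3). It is concave in $\lambda$, so $\mu$ is continuous. Since $\mu(0)<0$ and $\mu(\lambda)\to\infty$ as $\lambda\to\infty$, there is a zero $\lambda_0>0$. By (5), a minimizer yields an eigenvector of $\mathcal A$ with eigenvalue $\lambda_0$. So (a) fails in both cases.

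*Part (ii), necessity.* An asymptotically stable semigroup is bounded, so $a\ge0$. Each $q\in\mathcal N$ gives an equilibrium $(q,0)$, so $a>0$. By (4), $b\ne0$.

*Part (ii), the imaginary axis.* Let $a>0$ and $b\neq 0$. Then $a$ is coercive by part (i), and (5) is uniquely solvable for $\lambda=0$. Both $f\in\mathcal V$ and $m(g,\cdot)+b(f,\cdot)\in\mathcal Q'$ depend compactly on $(f,g)\in\mathcal X$. Hence $\mathcal A^{-1}$ is compact.

Suppose $(a+isb-s^2m)(q,\cdot)=0$ with real $s\ne0$. Testing with $q$ and taking imaginary parts gives $b(q,q)=0$. Thus $b(q,\cdot)=0$, and Theorem 5 gives $q=0$. So $\mathcal A$ has no imaginary spectrum, and it remains to bound the resolvent for $|s|\ge1$.

*Part (ii), moving the eigenvalues away from $s^2$.* Let $\lambda_j(\tau)$ be the nondecreasing functions of Theorem 3. By Theorem 5,
$$\lambda_j'(\tau)\ge\varepsilon_s:=e^{-c(2+s^2)}\qquad\text{whenever }\lambda_j(\tau)\le s^2+1 .$$
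Let $n_s$ be the number of $j$ with $\lambda_j(0)\le s^2+1$. On the span of the corresponding $u_j(0)$, inequality (1) gives
$$\|q\|_{W^{1,2}}^2\lesssim s^2m(q,q)\lesssim s^2\|q\|_{L^2}\|q\|_{W^{1,2}} .$$
The min–max principle and Weyl's law for the Neumann Laplacian yield $n_s\lesssim s^4$.

Put $\delta_s=\varepsilon_s/(4n_s+4)$. The set $\{\tau:|\lambda_j(\tau)-s^2|<\delta_s\}$ is an interval of length at most $2\delta_s/\varepsilon_s$, and it is nonempty for at most $n_s$ indices. These intervals do not cover $[0,1]$, so we can fix $\tau$ outside all of them. Then $\lambda_j(\tau)/|\lambda_j(\tau)-s^2|\le1+s^2/\delta_s$ for all $j$. Expansion in the $u_j(\tau)$ gives
$$\|q\|_{\mathcal Q}\le e^{cs^2}\|(a+\tau b-s^2m)(q,\cdot)\|_{\mathcal Q'}\qquad(q\in\mathcal Q). \tag{7}$$

*Part (ii), conclusion.* Let $(q,y)$ solve (5) with $\lambda=is$, and call the right-hand side $F$. Then $\|F\|_{\mathcal Q'}\lesssim|s|\,\|(f,g)\|$. Testing with $q$ and taking imaginary parts gives $b(q,q)\le\|F\|\,\|q\|_{\mathcal Q}$. Moreover,
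$$(a+\tau b-s^2m)(q,\cdot)=F+(\tau-is)b(q,\cdot),\qquad\|b(q,\cdot)\|_{\mathcal Q'}\lesssim b(q,q)^{1/2}.$$
By (7),
$$\|q\|_{\mathcal Q}\le e^{cs^2}\left(\|F\|+\|F\|^{1/2}\|q\|_{\mathcal Q}^{1/2}\right).$$
Young's inequality gives $\|q\|_{\mathcal Q}\le e^{cs^2}\|F\|$. Since $y=isq-f$, the resolvent bound follows. Theorem 4 gives the decay rate. Boundedness of the semigroup and density of $\mathcal D(\mathcal A)$ give asymptotic stability.

Part (iii) is proved in Sections 5.1 and 5.2. ∎

**Remark 2.** Part (i) is stronger than the theorem of Leitner et al. already for $d=1$. If the proportional feedback is removed from their Timoshenko beam, rigid translations violate their kernel condition. The damper acts on these translations, so (c) still holds.

## 5. EXAMPLES

The lower bounds come from approximate modes that avoid the damping.

**Lemma 7.** Assume (A1), (A2) and $a>0$, and let $\beta,c_1>0$. Suppose that for all large integers $k$ there are $q_k\in\mathcal Q\setminus\{0\}$, $f_k\in\mathcal V$ and $1\le s_k\lesssim k^\beta$ with
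$$b(q_k,\cdot)=0,\qquad(a-s_k^2m)(q_k,\cdot)=m(f_k,\cdot),\qquad\|f_k\|_{\mathcal V}\lesssim e^{-c_1k}\|q_k\|_{\mathcal Q}.$$
Then $\|e^{t\mathcal A}\mathcal A^{-1}\|\gtrsim(\log t)^{-\beta}$ for large $t$.

**Proof.** The vector $x_k=(q_k,is_kq_k)$ satisfies $\mathcal Ax_k=is_kx_k-(0,f_k)$. By Duhamel's formula,
$$\|e^{t\mathcal A}x_k-e^{is_kt}x_k\|\lesssim te^{-c_1k}\|x_k\|.$$
For large $t$ and $k=\lceil2c_1^{-1}\log t\rceil$, we obtain $\|e^{t\mathcal A}x_k\|\ge\frac12\|x_k\|\ge\|\mathcal Ax_k\|/(4s_k)$. ∎

Below, $(z_1,z_2)$ are coordinates on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$.

### 5.1 A Membrane with a Heavy Rim

Let $\Omega=\mathbb D$, $C=I$, $B=0$, $K=0$, $P=T=N=1$ and $A=M=\min\{|\xi|^{-2},e^2\}$. Let $R$ be the indicator function of $\mathbb D_{1/e}$. The substitution $\xi=e^{z_2+iz_1}$, $-1<z_2\le0$, preserves the Dirichlet integral and turns $M\,d\xi$ into $dz$.

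Let $\lambda_k>0$ solve $\lambda_k^2+\lambda_k=k^2$, so that $k-\frac12\le\lambda_k\le k$. The function $u_k=e^{\lambda_kz_2}\cos kz_1$ satisfies $-\Delta u_k=\lambda_ku_k$ and $\partial_2u_k=\lambda_ku_k$. Put $q_k=\eta(z_2)u_k$, where the smooth cutoff $\eta$ equals $1$ on $[-\frac12,0]$ and vanishes for $z_2\le-\frac34$. With $s_k^2=1+\lambda_k$, the error is
$$f_k=-(2\lambda_k\eta'+\eta'')u_k=O(ke^{-k/2}),$$
while $\|q_k\|_{\mathcal Q}\gtrsim1$. Lemma 7 with $\beta=1/2$ proves the first claim of Theorem 6(iii).

### 5.2 A Snowflake Waveguide

It suffices to consider $\frac12<\beta<1$. The Koch-type arc generated by two similarities of ratio $2^{-\beta}$ has a parametrization with $|g(t)-g(t')|\approx|t-t'|^\beta$; see Tukia (1981) and Assouad (1983) for such snowflakes. It lies in a triangle with base angles below $\pi/4$. Four copies placed outside the sides of a square therefore give a positively oriented embedding $g$ of the unit circle with the same estimate. It is quasisymmetric, so its image $\Gamma$ is a quasicircle.

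We extend $g$ in the standard way. On either side of $\Gamma$ take a Riemann map $\Theta$. The quasisymmetric circle map $\Theta^{-1}\circ g$ extends to a diffeomorphism that is bi-Lipschitz for the hyperbolic metric (Douady and Earle, 1986). Compose this extension with $\Theta$. The two sides glue to a quasiconformal extension $\hat g$ of $g$.

Near the circle, Koebe's theorem shows that both singular values of $D\hat g(\zeta)$ are comparable to $\operatorname{dist}(\hat g(\zeta),\Gamma)/||\zeta|-1|$. Quasisymmetry gives $\operatorname{dist}(\hat g(\zeta),\Gamma)\approx||\zeta|-1|^\beta$. Hence, on a thin cylinder $|z_2|<\ell_0$, both singular values of the derivative of $X(z)=\hat g(e^{z_2+iz_1})$ are comparable to $|z_2|^{\beta-1}$.

Take any $\Omega$ and $P$ as in (A3), any $T\ge0$, and any damping $b\ne0$ such that $R$ vanishes on a disk in $\Omega$. After a similarity, the image of $X$ lies compactly in that disk. Define
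$$C\circ X=\frac{DX\,DX^{\mathrm T}}{|\det DX|},\qquad M\circ X=\frac{|z_2|^{2\beta-2}}{|\det DX|},$$
with $C=I$ and $M=1$ elsewhere. Put $A=M$, $B=0$ and $N=0$. Then (A1)–(A3) hold and $a>0$. In the coordinates $z$, the form $a-m$ is the Dirichlet integral and $m$ has the weight $|z_2|^{2\beta-2}$.

Since $-1<2\beta-2<0$, the space $W^{1,2}(\mathbb R)$ embeds compactly in $L^2(|t|^{2\beta-2}dt)$. Minimizing the Rayleigh quotient gives $\mu>0$ and $0\ne\phi\in W^{1,2}(\mathbb R)$ with
$$-\phi''+\phi=\mu|t|^{2\beta-2}\phi .$$
The weight tends to zero at infinity, so comparison gives $|\phi|+|\phi'|\lesssim e^{-|t|/2}$.

Let $\eta\in C_c^\infty(-\ell_0,\ell_0)$ equal $1$ near $0$, and put
$$q_k\circ X=\eta(z_2)\phi(kz_2)\cos kz_1,\qquad s_k^2=1+\mu k^{2\beta}.$$
Then $\|q_k\|_{\mathcal Q}\gtrsim1$, and the error
$$f_k\circ X=-|z_2|^{2-2\beta}\left(2k\eta'\phi'(kz_2)+\eta''\phi(kz_2)\right)\cos kz_1$$
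is exponentially small in $k$. Lemma 7 completes the proof of Theorem 6(iii).

### 5.3 Two Components in the Plane

For $d\ge3$, part (ii) fails because scalar elliptic operators can have compactly supported eigenfunctions (Filonov, 2001). The restriction $n=1$ is also necessary. We show this by a frequency cascade in the spirit of Pliś (1963) and Rosay (2010).

**Proposition 8.** Let $d=n=2$, $T\ge0$, and let $R$ vanish on a disk in $\Omega$. There are $A,B,C,M$ as in (A1) and (A2), with $a>0$, for which the system has a nonzero periodic solution supported in that disk.

**Proof.** Choose $0\le\eta\in C_c^\infty(\frac12,2)$ with $\sum_{j\in\mathbb Z}\eta(2^j\ell)^2=1$ for $\ell>0$. For $j\ge0$ put $\alpha_j(\ell)=2^{-(j+1)/2}\ell\,\eta(2^j\ell)$. Let $\mathbf e_j=(1,0)$ for even $j$ and $\mathbf e_j=(0,1)$ for odd $j$. On the cylinder put $\ell=1+\pi/4-|z_2|$.

For $|z_2|\le\pi/4$, let $q=\cos z_1\cos z_2\,\mathbf e_0$ and $w=\nabla q$. For $0<\ell<1$, let
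$$q=\sum_j\alpha_j\cos(2^jz_1)\mathbf e_j,$$
$$w_1=-\sum_j\alpha_j'\sin(2^jz_1)\mathbf e_j,\qquad
w_2=-\operatorname{sgn}(z_2)\sum_j2^j\alpha_j\cos(2^jz_1)\mathbf e_j .$$
For $\ell\le0$, let $q=0$ and $w=0$. Both $q$ and $w_2$ are continuous. Hence, in the sense of distributions, $-\operatorname{div}w$ equals $2q$ on $|z_2|<\pi/4$ and vanishes elsewhere.

Only consecutive $\alpha_j$ overlap, so for $0<\ell<1$
$$w\cdot\nabla q=\sum_j2^j\alpha_j\alpha_j'=\frac\ell2,\qquad|w|^2+|\nabla q|^2=\sum_j\left(4^j\alpha_j^2+\alpha_j'^2\right)\lesssim\ell .$$
In this region put
$$C=I-\frac{\nabla q\,\nabla q^{\mathrm T}}{|\nabla q|^2}+\frac{ww^{\mathrm T}}{w\cdot\nabla q},$$
and put $C=I$ elsewhere. The displayed matrix is bounded and nonnegative, with determinant $w\cdot\nabla q/|\nabla q|^2\gtrsim1$. So $C$ is uniformly positive definite, and $C\nabla q=w$.

Map the cylinder $|z_2|<2$ conformally onto an annulus inside the given disk, and extend $C$ by $I$. The bounds on $C$ are preserved, and $-\operatorname{div}(C\nabla q)=Vq$ with a bounded scalar $V\ge0$. Take $M=I$, $B=0$ and $A=(\lambda-V)I$ with $\lambda>\sup V$. Then $a>0$, and $q\cos(\sqrt\lambda\,t)$ is the required solution. ∎

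## 6. CONCLUSIONS

Under (A1) and (A2), boundedness of the semigroup is decided by the stiffness and damping forms in every dimension. For scalar planar systems with positive definite energy and finitely many Dirichlet arcs, any nonzero damping gives the rate $(\log t)^{-1/2}$, which is optimal over that class. We have not determined the best exponent for a prescribed ellipticity ratio when $N=0$. Decay for general measurable Dirichlet sets is not treated either.

## Appendix A. PROOF OF THEOREM 5

We first prove a local estimate. For $\Lambda\ge1$ and $z\in\mathbb C$ put
$$r(z)=\min\{\Lambda^{-1/2},\ \Lambda^{-1}+|z_2|\}.$$
This function is $1$-Lipschitz and satisfies
$$\Lambda^{-1}\le r\le1,\qquad\int_{D(z,t)}r^{-2}\le8\Lambda t\quad(0<t\le1). \tag{8}$$

**Lemma 9.** Let $\gamma\ge1$ and $\mu>0$. On $\mathbb D$, let $C$ be a symmetric matrix, $B$ a vector and $V$ a scalar, all real and measurable, with $\gamma^{-1}I\le C\le\gamma I$ and $|B|^2+|V|\le\gamma r^{-2}$. Let $u\in W^{1,2}(\mathbb D)$ be real and continuous with $|u|\le1$, and suppose that
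$$\int_{\mathbb D}C\nabla u\cdot\nabla v+B\cdot\nabla(uv)+Vuv=0 \tag{9}$$
for all compactly supported $v\in W^{1,2}(\mathbb D)$. Let $|u|\le\varepsilon$ on a Borel set $E\subset\mathbb D_{1/2}$, and assume one of the following:

- **(I)** $E$ has area at least $\mu$.
- **(II)** $E\subset\{z_2=0\}$ has length at least $\mu$, the functions $u,V$ are even in $z_2$, and $B(\Sigma z)=\Sigma B(z)$, $C(\Sigma z)=\Sigma C(z)\Sigma$ for $\Sigma=\operatorname{diag}(1,-1)$.

Then $\sup_{\mathbb D_{1/2}}|u|\le e^\Lambda\varepsilon^\theta$, where $\theta\in(0,1]$ depends only on $\gamma$ and $\mu$.

**Proof.** Constants depend only on $\gamma$ and $\mu$. We construct a quantity $G$ that measures the size of $u$ and its gradient, and show that $\log G$ is within $c\Lambda$ of a subharmonic function.

*Step 1: change of coordinates.* Where $\nabla u\ne0$, let $e=\nabla u/|\nabla u|$, let $e^\perp$ be a perpendicular unit vector, and put
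$$\tilde C=C+\frac{1-\det C}{e^{\mathrm T}Ce}\,e^\perp(e^\perp)^{\mathrm T}.$$
Elsewhere put $\tilde C=I$. Then $\tilde C\nabla u=C\nabla u$, $\det\tilde C=1$, and $\kappa^{-1}I\le\tilde C\le\kappa I$ with $\kappa=\kappa(\gamma)$. Take $\chi,J,p$ from Theorem 1. The function $U=u\circ\chi^{-1}$ satisfies
$$\int\nabla U\cdot\nabla v+\hat B\cdot\nabla(Uv)+\hat VUv=0 \tag{10}$$
for bounded, compactly supported $v\in W^{1,2}(\mathbb D)$. Here $\hat B=J\,(D\chi\,B)\circ\chi^{-1}$ and $\hat V=J\,V\circ\chi^{-1}$, so
$$|\hat B|^2+|\hat V|\lesssim Y:=(r\circ\chi^{-1})^{-2}J .$$
By (Q1), $\chi(\mathbb D_{1/2})\subset\mathbb D_{t_0}$ for some $t_0=t_0(\gamma)<1$. Put $t_1=(1+t_0)/2$.

*Step 2: an adapted length scale.* Let $\delta\in(0,1)$ be small. For $\zeta\in\mathbb C$, let $\rho(\zeta)$ be the largest $t$ such that $S=\chi^{-1}(D(\zeta,t))$ satisfies $\operatorname{diam}S\le\delta\inf_Sr$. This property passes to subdisks, so $\rho$ is $1$-Lipschitz. At $t=\rho(\zeta)$ equality holds, and $\sup_Sr\le2\inf_Sr$.

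For $\zeta\in\overline{\mathbb D}$ and $\rho=\rho(\zeta)$, properties (Q1)–(Q3) give, with constants independent of $\delta$,
$$(\delta/\Lambda)^\kappa\lesssim\rho\lesssim\delta^{1/\kappa},\qquad
\rho^{2-2/p}\|Y\|_{L^p(D(\zeta,\rho))}\lesssim\delta^2\lesssim\int_{D(\zeta,\rho/2)}Y. \tag{11}$$
We take $\delta$ so small that $\rho\le1-t_1$ on $\overline{\mathbb D}$.

Fix $\zeta_0\in\mathbb D$. The function $g(\zeta)=\log(4/|\zeta-\zeta_0|)$ is superharmonic and is nonnegative on $\mathbb D_3$. If $\zeta'\in D(\zeta,\rho(\zeta)/2)$, then $\rho(\zeta')\approx\rho(\zeta)$ and $\zeta\in D(\zeta',\rho(\zeta'))$. The last inequality in (11), Fubini's theorem and the mean value inequality for $g$ therefore give
$$\delta^2\int_{\mathbb D}g\rho^{-2}\lesssim\int_{\mathbb D_2}gY=\int_{\chi^{-1}(\mathbb D_2)}(g\circ\chi)\,r^{-2}\lesssim\Lambda. \tag{12}$$
The last step uses (8) and the bound $g(\chi(z))\lesssim1+|\log|z-\chi^{-1}(\zeta_0)||$, which follows from (Q1).

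*Step 3: local positive solutions.* Let $\zeta\in\overline{\mathbb D}_{t_1}$, and rescale $D(\zeta,\rho(\zeta))$ to the unit disk. By (11), the rescaled coefficients satisfy $\|\hat B\|_{L^{2p}}+\|\hat V\|_{L^p}\lesssim\delta$.

Put $\sigma=1-1/p$. We have $W^{1,2p}\subset C^{0,\sigma}$ and $L^p\subset W^{-1,2p}$. The lower-order part of (10) thus maps $W^{1,2p}$ to $W^{-1,2p}$ with norm at most $c\delta$. On a disk, $\Delta:W_0^{1,2p}\to W^{-1,2p}$ is an isomorphism. For small $\delta=\delta(\gamma)$, now fixed, a Neumann series gives a unique solution $\psi\in1+W_0^{1,2p}$ of (10), with
$$\tfrac12\le\psi\le2,\qquad\|\psi\|_{W^{1,2p}}\lesssim1 .$$

Let $h=U/\psi$. For smooth compactly supported $v$, test the equation for $U$ with $\psi v$ and the equation for $\psi$ with $Uv$. Subtraction gives $\operatorname{div}(\psi^2\nabla h)=0$. By the interior Schauder estimate (Gilbarg and Trudinger, 1983, Section 8.11), $h\in C^{1,\sigma}_{\rm loc}$ and
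$$\|h\|_{C^{1,\sigma}(\mathbb D_{1/2})}\lesssim1. \tag{13}$$
Also $\Delta h=-2\nabla\log\psi\cdot\nabla h$, so $h\in W^{2,2p}_{\rm loc}$.

Write $\psi_\zeta,h_\zeta$ for these functions in the unscaled coordinates, and define
$$G(\zeta)=|h_\zeta(\zeta)|+\rho(\zeta)|\nabla h_\zeta(\zeta)| .$$
Then $|U|/2\le G\lesssim1$.

Let $\zeta'\in\overline{\mathbb D}_{t_1}\cap D(\zeta,\rho(\zeta)/4)$. On $D(\zeta',\rho(\zeta)/2)$, the quotient $k=\psi_{\zeta'}/\psi_\zeta$ takes values in $[\frac14,4]$ and, by the same subtraction, solves $\operatorname{div}(\psi_\zeta^2\nabla k)=0$. The Schauder estimate gives $\rho(\zeta)|\nabla k(\zeta')|\lesssim1$. Since $h_\zeta=kh_{\zeta'}$,
$$G(\zeta')\approx|h_\zeta(\zeta')|+\rho(\zeta)|\nabla h_\zeta(\zeta')|. \tag{14}$$

*Step 4: local subharmonicity.* On the rescaled disk let $F=\partial_1h-i\partial_2h$. Since $h$ is real, $|F|=|\nabla h|$. Thus $\bar\partial F=\frac12\Delta h=\beta F$ for a function $\beta$ with $|\beta|\le|\nabla\log\psi|$. The Cauchy transform $\omega$ of $\beta\in L^{2p}(\mathbb D)$ satisfies $\bar\partial\omega=\beta$ and $|\omega|\lesssim1$. Hence $f=Fe^{-\omega}$ is holomorphic and $|f|\approx|\nabla h|$.

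For $Q=|f|^2+h^2$, direct computation and the Cauchy–Schwarz inequality give
$$\Delta Q=4|f'|^2+2|\nabla h|^2+2h\Delta h,\qquad|\nabla Q|^2\le4Q\left(|f'|^2+|\nabla h|^2\right).$$
Therefore, for every $\epsilon>0$,
$$\Delta\log(Q+\epsilon)\ge\frac{2h\Delta h-2|\nabla h|^2}{Q+\epsilon}\ge-c(1+|\nabla\psi|).$$
The logarithmic potential of $c(1+|\nabla\psi|)$ on $\mathbb D$ is continuous and uniformly bounded. Adding it to $\log(Q+\epsilon)$ gives subharmonic functions that decrease as $\epsilon\downarrow0$.

Let $\phi_\zeta$ be half their limit, in unscaled coordinates. It is subharmonic, where we admit the constant $-\infty$. By (14), there is $c_2$ with
$$\phi_\zeta-c_2\le\log G\le\phi_\zeta+c_2\quad\text{on }\overline{\mathbb D}_{t_1}\cap D(\zeta,\rho(\zeta)/4). \tag{15}$$

*Step 5: gluing.* Choose finitely many $\zeta_j\in\overline{\mathbb D}_{t_1}$ such that the disks $D(\zeta_j,\rho_j/8)$, with $\rho_j=\rho(\zeta_j)$, cover $\overline{\mathbb D}_{t_1}$. Put $D_j=D(\zeta_j,\rho_j/4)$, and define $L$ by $L(\frac1{36}-\frac1{64})=2c_2$. By (12), there is a continuous $\varphi$ on $\mathbb D$ with $\Delta\varphi=7L\rho^{-2}$ and $|\varphi|\lesssim\Lambda$. On $\mathbb D_{t_1}$ define
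$$\Phi(\zeta)=\max_{j:\,\zeta\in D_j}\left\{\phi_{\zeta_j}(\zeta)+\varphi(\zeta)-L\frac{|\zeta-\zeta_j|^2}{\rho_j^2}\right\}.$$
Each term is subharmonic on $D_j$, because $7\rho^{-2}\ge4\rho_j^{-2}$ there. By (15), a term with $|\zeta-\zeta_j|\ge\rho_j/6$ is no larger than a term with $|\zeta-\zeta_i|<\rho_i/8$. So near each point, $\Phi$ is the maximum of a fixed finite family of subharmonic functions. Hence $\Phi$ is subharmonic, and
$$\Phi-c\Lambda\le\log G\le\Phi+c\Lambda\quad\text{on }\mathbb D_{t_1}. \tag{16}$$

*Step 6: a lower bound for $G$ on part of $\chi(E)$.* We may assume that $u_*=\sup_{\mathbb D_{1/2}}|u|>0$. Let $\nu$ be the image under $\chi$ of area on $E$ in case (I), and of length on $E$ in case (II). By (Q3) and (Q1), there is $\alpha>0$ such that, for Borel sets $S\subset\mathbb D$,
$$\nu(S)\lesssim(\operatorname{area}S)^\alpha\ \text{ in case (I)},\qquad\nu(S)\lesssim(\operatorname{diam}S)^\alpha\ \text{ in case (II)}. \tag{17}$$

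Every nonnegative superharmonic $\Psi$ on $\mathbb D_{t_1}$ satisfies
$$\int\Psi\,d\nu\lesssim\inf_{\mathbb D_{t_0}}\Psi. \tag{18}$$
By the Riesz decomposition, it suffices to check this for nonnegative harmonic functions and for Green functions. Harnack's inequality covers the harmonic functions and the Green functions with pole outside $\mathbb D_{(t_0+t_1)/2}$. For the remaining poles, the integral is bounded above by (17), and the infimum is bounded below.

Apply (18) to $\Psi=c\Lambda-\Phi$, with $c$ so large that $\Psi\ge0$. By (16) and $G\ge|U|/2$, its infimum over $\mathbb D_{t_0}$ is at most $c\Lambda+\log(1/u_*)$. Chebyshev's inequality and (16) give a Borel set $Z\subset\chi(E)$ with $\nu(Z)\ge\mu/2$ on which
$$G\ge g_0:=(u_*e^{-\Lambda})^c .$$

*Step 7: from $G$ to $u$.* If $|h_\zeta(\zeta)|\ge g_0/2$ for some $\zeta\in Z$, then $\varepsilon\ge g_0/4$.

Otherwise $\rho(\zeta)|\nabla h_\zeta(\zeta)|\ge g_0/2$ for all $\zeta\in Z$. Put $t=c_3\Lambda^{-\kappa}g_0^{1/\sigma}$ with $c_3$ small. By (11) and (13), the derivative of $h_\zeta$ in the direction of $\nabla h_\zeta(\zeta)$ is at least $g_0/4$ throughout $D(\zeta,t)$. On $Z\cap D(\zeta,t)$ we have $|h_\zeta|\le2\varepsilon$. So every line in that direction meets $Z\cap D(\zeta,t)$ in a set of diameter at most $16\varepsilon/g_0$.

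In case (I), the area of $Z\cap D(\zeta,t)$ is therefore at most $32\varepsilon/g_0$. In case (II), uniqueness in Theorem 1 shows that $\chi$ commutes with $\Sigma$, so $Z$ lies on the real axis. Uniqueness in Step 3 shows that $\psi_\zeta$, and hence $h_\zeta$, is even in the second variable. Thus $\nabla h_\zeta(\zeta)$ points along the axis, and $Z\cap D(\zeta,t)$ has diameter at most $16\varepsilon/g_0$.

The set $Z$ can be covered by $ct^{-2}$ disks $D(\zeta,t)$ with $\zeta\in Z$. In both cases (17) gives $\mu\lesssim t^{-2}(\varepsilon/g_0)^\alpha$, that is, $\varepsilon\gtrsim g_0t^{2/\alpha}$.

Since $u_*e^{-\Lambda}\le\min\{e^{-1},\Lambda^{-1}\}$, either alternative implies $\varepsilon\ge(u_*e^{-\Lambda})^{1/\theta}$ for some $\theta=\theta(\gamma,\mu)\in(0,1]$. ∎

**Proof of Theorem 5.** By treating real and imaginary parts separately, we may assume that $u$ is real and nonzero. Put $\Lambda=1+\lambda$.

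*Charts.* By (A3), every point of $\overline\Omega$ has a relative neighborhood that is bi-Lipschitz equivalent to one of the following sets, with the point sent to $0$:

- the disk $\mathbb D$;
- the half-disk $\mathbb D\cap\{z_2\ge0\}$, with $P$ almost everywhere constant on the diameter;
- the quarter-disk $\mathbb D\cap\{z_1,z_2\ge0\}$, with $P=1$ on $z_2=0$ and $P=0$ on $z_1=0$.

The third chart is used at the ends of Dirichlet arcs. It is obtained from a half-disk by halving the polar angle.

On an edge with $P=1$, the eigenvalue equation contains a term $\int\vartheta(z_1)uv\,dz_1$ with $|\vartheta|\lesssim\Lambda$, coming from $T+\tau K-\lambda N$. For $v$ vanishing near the unit circle, this term equals
$$-\iint_{z_2>0}\vartheta(z_1)\,\partial_2\!\left(e^{-\Lambda z_2}uv\right)dz .$$
It can therefore be absorbed into the coefficients $B$ and $V$ of (9), and
$$|B|^2+|V|\lesssim\Lambda+\Lambda^2e^{-\Lambda|z_2|}\lesssim r^{-2}.$$

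Reflect $u$ evenly across edges with $P=1$ and oddly across edges with $P=0$. For each reflection, extend the coefficients by the rules in (II). The extended function satisfies (9) on $\mathbb D$. Indeed, only the part of a test function with the same parities as $u$ contributes, and that part is admissible in the original problem. By the De Giorgi–Nash theorem, $u$ is continuous on $\overline\Omega$. Normalize $\max|u|=1$, so that $m(u,u)\lesssim1$.

*Propagation.* Cover $\overline\Omega$ by finitely many relatively open sets $O_i$, each the preimage of $\mathbb D_{1/2}$ in a chart. Since $b\ne0$, we can arrange that $O_1$ contains a set $E_0$ of one of two kinds:

- $E_0$ has positive area and $R\gtrsim1$ on it;
- $O_1$ belongs to a half-disk chart with $P=1$, and $E_0$ is a boundary set of positive length on which $K\gtrsim1$.

These choices do not depend on $u$, $\tau$ or $\lambda$.

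By Chebyshev's inequality, $|u|\le\varepsilon:=c\,b(u,u)^{1/2}$ on at least half of $E_0$. Lemma 9 gives $\sup_{O_1}|u|\le e^\Lambda\varepsilon^\theta$. If $O_i$ meets $O_j$, their intersection has positive area, and case (I) gives
$$\sup_{O_j}|u|\le e^\Lambda\Big(\sup_{O_i}|u|\Big)^\theta .$$
One value of $\theta$ serves for all these finitely many applications.

As $\overline\Omega$ is connected, a bounded number $l$ of applications reaches a maximum point of $|u|$. Thus $1\le e^{l\Lambda}\varepsilon^{\theta^l}$. This gives $b(u,u)\ge e^{-c\Lambda}$, and the theorem follows from $m(u,u)\lesssim1$. ∎
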